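# On the Iteration Complexity of Kernel Regression in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inner product kernels on the sphere with $n\asymp d^\gamma$ samples, early stopped gradient flow attains the minimax rate up to logarithms. However, gradient descent and its usual accelerations need polynomially many steps in $d$ as soon as a non-constant component must be learned. We determine how many gradient evaluations are actually necessary. The answer is an explicit integer $m_\star$ that depends only on $\gamma$ and the source exponent $s$. Kernel conjugate gradient attains the minimax rate within $m_\star$ iterations for every $s,\gamma>0$, with no logarithmic loss, and we find the exact order of its excess risk at each earlier iteration. These rates are optimal, up to logarithms, among all methods whose iterates lie in the span of past gradients. In particular, every such method with $m_\star-1$ iterations loses a power of $d$. For fixed $s$, the number $m_\star$ grows like $\exp(\Theta(\sqrt\gamma))$.

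## 1 Introduction

Given $n$ independent pairs $(x_i,y_i)$ with regression function $f_\star$, one seeks an estimator $\hat f$ with small *excess risk* $\mathcal R(\hat f)=\|\hat f-f_\star\|_{L^2}^2$. Kernel estimators are often computed iteratively, with one multiplication by the kernel matrix per iteration. The number of iterations then determines both the cost and the amount of regularization.

In fixed dimension, early stopping has been analyzed for gradient descent (Yao et al., 2007), accelerated methods (Pagliana and Rosasco, 2019) and conjugate gradient (CG) (Blanchard and Krämer, 2016). Under polynomial eigenvalue decay, the known bounds on the number of iterations grow polynomially with $n$.

When $n\asymp d^\gamma$, the statistical picture is different. For source exponent $s$, the minimax rate on the sphere is $d^{-\min\{\gamma-p,\,s(p+1)\}}$, where $p=\lceil\gamma/(s+1)\rceil-1$ (Lu et al., 2024a,b). The gradient methods known to attain this rate are linear in the responses. CG is nonlinear, and its general theory gives at best $n^{-s/(s+1)}$ here, which is suboptimal unless $\gamma$ is a multiple of $s+1$. To our knowledge, both the optimality of CG and the following question have been open:

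> *How many gradient evaluations does minimax optimal kernel regression require in large dimensions?*

We answer this question exactly in the standard gradient-span model.

### 1.1 Related work

**Kernel regression in large dimensions.** Ghorbani et al. (2021) described the block structure of the kernel matrix, and Ghosh et al. (2022) showed that gradient flow learns degree $k$ on the time scale $d^k$. Exact rates are known for ridge regression (Zhang et al., 2024) and for analytic spectral algorithms (Lu et al., 2024a, 2026). Zhang et al. (2025) study single-pass stochastic gradient descent, which makes $n$ sequential updates.

**Conjugate gradient as a statistical method.** CG on the training loss is also called kernel partial least squares (Rosipal and Trejo, 2001). Analyses of CG-type estimators use residual polynomials and their orthogonality (Hanke, 1995; Blanchard and Krämer, 2016; Lin and Cevher, 2021; Hucker and Reiß, 2025), and so does ours. Babii et al. (2024) give upper bounds on the number of iterations in functional regression.

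**Clustered spectra.** Fast convergence of CG on clustered spectra is classical (Axelsson and Lindskog, 1986). It is also known that a tight cluster of large eigenvalues can cost several iterations (Carson et al., 2024). Closest to our upper bound, Kelner et al. (2022) construct multiscale step-size schedules for spectra in separated intervals and prove worst-case optimization lower bounds. Reducing such lower bounds to polynomial approximation goes back to Nemirovsky (1992). Paquette and Trogdon (2023) and Ding and Trogdon (2022) analyze CG on random covariance matrices in the proportional regime. These results concern optimization error. Ours concern prediction error on a random kernel problem, where the exact widths of the clusters decide the answer.

### 1.2 Our contributions

**Theorem 1.1 (informal version of Theorems 3.1 and 3.2).** *Let $r_\star=\min\{\gamma-p,s(p+1)\}$, and define*
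$$
b^\star_k=\left\lceil\frac{r_\star-ks+2\sum_{j=k+1}^p(j-k)b^\star_j}{\gamma-k}\right\rceil\quad(k=p,p-1,\dots,1),\qquad m_\star=1+\sum_{k=1}^pb^\star_k.\tag{1}
$$
*Then $m_\star$ gradient evaluations are necessary and sufficient for excess risk of order $d^{-r_\star}$.*

Our results are as follows.

1. Theorem 3.1 gives the exact rate of CG before iteration $m_\star$ and the minimax rate at $m_\star$. For almost all $(s,\gamma)$ with $p\ge1$, it also gives the leading term of the risk.
2. Theorem 3.2 gives a matching lower bound at each earlier iteration. It allows arbitrary data-dependent step sizes and momenta, even ones chosen with knowledge of $f_\star$.
3. Section 4 shows that $m_\star$ long steps of plain gradient descent also suffice, whereas methods with bounded residual polynomials need $\Omega(d^{p/2})$ steps. It also determines the growth of $m_\star$ and treats non-uniform designs.

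## 2 Preliminaries

We observe $y_i=f_\star(x_i)+\epsilon_i$ for $i\le n$. The $x_i$ are uniform on $\mathbb S^d$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. We assume $c_1d^\gamma\le n\le c_2d^\gamma$ with $\gamma>0$ fixed and $d\to\infty$.

### 2.1 First-order methods and kernel conjugate gradient

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, and let $\mathcal L(f)=\frac1{2n}\sum_i(y_i-f(x_i))^2$. A *first-order method* starts from $f_0=0$ and chooses
$$f_m\in\operatorname{span}\{\nabla\mathcal L(f_0),\dots,\nabla\mathcal L(f_{m-1})\},$$
where gradients are taken in $\mathcal H$. Put
$$\mathbf K=\tfrac1n\big(K(x_i,x_j)\big)_{i,j},\qquad \mathbf y=n^{-1/2}(y_i)_i,\qquad f_\alpha=n^{-1/2}\sum_i\alpha_iK(x_i,\cdot).$$
Since $\nabla\mathcal L(f_\alpha)=f_{\mathbf K\alpha-\mathbf y}$, the iterate $f_m$ belongs to the Krylov space
$$\mathcal K_m=\{f_{q(\mathbf K)\mathbf y}:\deg q<m\}.$$
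We call $\psi(z)=1-zq(z)$ its *residual polynomial*. The CG iterate is
$$\hat f_m=\arg\min_{f\in\mathcal K_m}\mathcal L(f).$$
We write $\hat\lambda$ for the largest eigenvalue of $\mathbf K$.

### 2.2 Assumptions

**Assumption 1.** $K(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_ja_jt^j$ does not depend on $d$. All $a_j$ are nonnegative, $\kappa=\Phi(1)<\infty$, and $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$.

Let $Y_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of spherical harmonics of degree $k$. Then $\|Y_k(x)\|^2=N_k$ and $N_0=1$, and we can write
$$K(x,x')=\sum_k\mu_kY_k(x)^\top Y_k(x'),\qquad f_\star=\sum_k\theta_k^\top Y_k.$$
For fixed $s>0$, let $p$ be the integer with $p(s+1)<\gamma\le(p+1)(s+1)$. Set $r_\star=\min\{\gamma-p,s(p+1)\}$. Note that $p<\gamma$ and $ps<r_\star$.

**Assumption 2 (source condition).** For constants $R,c_0>0$:

- (a) $\sum_k\mu_k^{-s}\|\theta_k\|^2\le R^2$;
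- (b) $\mu_k^{-s}\|\theta_k\|^2\ge c_0$ for $0\le k\le p$.

Part (a) defines a ball in the interpolation space $[\mathcal H]^s$. Part (b) is the usual non-degeneracy condition for exact rates.

*Notations.* The symbols $O_{\mathbb P},o_{\mathbb P},\Omega_{\mathbb P},\Theta_{\mathbb P}$ refer to the joint law of the design and the noise. They are uniform over the functions $f_\star$ that satisfy the stated assumptions.

### 2.3 Review of the previous results

**Proposition 2.1** (Ghorbani et al., 2021; Lu et al., 2024a, Appendix D.4). *Under Assumption 1, for $k\le\lfloor\gamma\rfloor+2$ we have $N_k\asymp d^k$, $\mu_k\asymp d^{-k}$ and $\sup_{j\ge k}\mu_j=O(d^{-k})$.*

**Proposition 2.2** (Lu et al., 2024a, Theorem 3.3). *Under Assumption 1, the minimax expected excess risk over the ball in Assumption 2(a) is at least $d^{-r_\star}/\mathrm{poly}(\ln d)$.*

That paper defines $p$ with the opposite endpoint convention, which gives the same $r_\star$. Lu et al. (2024b) remove the logarithm and compute the minimax constant.

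## 3 Main results

For $b\in\mathbb Z_{\ge0}^p$ and $m\ge1$, define
$$
E_k(b)=ks+(\gamma-k)b_k-2\sum_{j=k+1}^p(j-k)b_j,\qquad r_m=\max_{b_1+\dots+b_p\le m-1}\ \min_{1\le k\le p}E_k(b).\tag{2}
$$
Set $r_0=0$. If $p=0$, set $r_m=\infty$ for $m\ge1$.

The inequality $E_k(b)\ge r_\star$ bounds $b_k$ from below by an increasing function of $b_{k+1},\dots,b_p$. Hence (1) gives the coordinatewise smallest solution of these inequalities, and
$$m_\star=\min\{m:r_m\ge r_\star\}.$$

### 3.1 Exact convergence rate of kernel conjugate gradient

**Theorem 3.1.** *Under Assumptions 1 and 2(a):*

*(i) $\min_{m\le m_\star}\mathcal R(\hat f_m)=O_{\mathbb P}(d^{-r_\star})$.*

*If Assumption 2(b) also holds:*

*(ii) $\mathcal R(\hat f_m)=\Theta_{\mathbb P}(d^{-r_m})$ for each $m<m_\star$, and $\mathcal R(\hat f_{m_\star})=O_{\mathbb P}(d^{-r_\star})$.*

*(iii) If $p\ge1$ and $r_{m_\star}>r_\star$, then*
$$\mathcal R(\hat f_{m_\star})=\frac{\sigma^2N_p}{n}+\sum_{k>p}\|\theta_k\|^2+o_{\mathbb P}(d^{-r_\star}).$$

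The condition $r_{m_\star}>r_\star$ holds whenever no fraction in (1) is an integer. It therefore holds outside countably many lines in the $(s,\gamma)$ plane. The leading term in (iii) is that of least squares regression on polynomials of the oracle degree $p$.

### 3.2 Lower bound for first-order methods

**Theorem 3.2.** *Under Assumptions 1 and 2, for each $m<m_\star$,*
$$\inf_{f\in\mathcal K_m}\mathcal R(f)=\Omega_{\mathbb P}\big(d^{-r_m}(\ln d)^{-\lfloor\gamma\rfloor-2}\big).$$

The infimum is taken after the data are observed. Since $r_m<r_\star$, the loss relative to the minimax rate is polynomial in $d$.

**Remark 3.3 (unknown $s$).** By (1), $m_\star\le\bar m$ for some $\bar m$ depending only on $\gamma$. Suppose a constant $B\ge\|f_\star\|_\infty$ is known; such a constant exists when $s\ge1$. Clip $\hat f_0,\dots,\hat f_{\bar m}$ to $[-B,B]$ and select one using $n$ independent validation samples. Each validation loss, minus that of $f_\star$, has mean $\mathcal R$ and variance $O(\mathcal R/n)$. By Chebyshev's inequality, the selected risk is at most three times the best one plus $O_{\mathbb P}(1/n)$. It is therefore $O_{\mathbb P}(d^{-r_\star})$.

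## 4 Iteration complexity of other methods and designs

**Theorem 4.1 (long steps).** *Under Assumptions 1 and 2(a), run gradient descent with one step of size $1/\hat\lambda$ and $b_k^\star$ steps of size $1/\mu_k$ for each $1\le k\le p$, in any order. The result has excess risk $O_{\mathbb P}(d^{-r_\star})$.*

**Theorem 4.2 (bounded residual polynomials).** *Let Assumptions 1 and 2 hold, with $p\ge1$. For each $C_0$ there is $c>0$ with the following property. Any first-order estimator with $\deg\psi\le cd^{p/2}$ and $|\psi|\le C_0$ on $[0,\hat\lambda]$ has excess risk $\Omega_{\mathbb P}(d^{-ps}/\mathrm{poly}(\ln d))$.*

Theorem 4.2 covers gradient descent, the $\nu$-method and Nesterov's method with their usual step sizes. Recall that $ps<r_\star$.

**Proposition 4.3 (growth of $m_\star$).** *For fixed $s$, as $\gamma\to\infty$,*
$$\ln m_\star=2\sqrt2\Big(1-\sqrt{\tfrac s{s+1}}\Big)\sqrt\gamma+O(\ln\gamma).$$

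**Proposition 4.4 (non-uniform designs).** *Let Assumption 1 hold, and let the design have a density with respect to the uniform law that is bounded above and below by positive constants. Impose Assumption 2(a) in the Mercer basis of this design. Then, for some constant $C$,*
$$\min_{m\le C(\ln d)^p}\mathcal R(\hat f_m)=O_{\mathbb P}(d^{-r_\star}).$$

**One iteration per degree is not enough.** The eigenvalues of $\mathbf K$ associated with degree $k\ge1$ form a cluster at $\mu_k$ of relative width $d^{(k-\gamma)/2}$. A root of $\psi$ in this cluster multiplies its squared residual by $d^{k-\gamma}$. The same root multiplies the squared residual of each cluster $j<k$ by $d^{2(k-j)}$. Formula (2) balances these effects, after one root has removed the simple top eigenvalue. For $s=1$ the counts are as follows.

| $\gamma$ | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|
| Degrees learned, $p+1$ | 2 | 3 | 4 | 5 | 6 |
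| Optimal number of steps, $m_\star$ | 2 | 3 | 5 | 7 | 9 |
| Order of the step lower bound in Theorem 4.2 | $d^{1/2}$ | $d$ | $d^{3/2}$ | $d^2$ | $d^{5/2}$ |

**Plateaus along the iterations.** For $s=1$ and $\gamma=8$, the first four CG iterates have risks of order $d^{-1},d^{-2},d^{-3},d^{-3}$. The fifth reaches the minimax rate $d^{-4}$. By Theorem 3.2, no first-order method avoids the plateau at the fourth step.

## 5 Conclusion

On the sphere with $n\asymp d^\gamma$, the first-order complexity of minimax kernel regression is the integer $m_\star$ in (1). CG has the best possible risk exponent at every iteration up to $m_\star$.

Our results hold in probability and in exact arithmetic. The lower bound concerns full gradients in the geometry of $\mathcal H$, so it does not restrict stochastic updates or preconditioned methods such as that of Rudi et al. (2017). We have not determined the effect of finite precision, or whether the count in Proposition 4.4 is sharp.

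## A The spectrum of the kernel matrix

Put $L=\ln d$, $\delta_k=(N_k/n)^{1/2}$ and
$$\omega=d^{-r_\star}\asymp d^p/n+d^{-s(p+1)}.$$
We write $U\lesssim V$ for $U=O_{\mathbb P}(V)$. We write $U\ll V$ if $U=O_{\mathbb P}(d^{-c}V)$ for some $c>0$, so that $\ll$ absorbs powers of $L$. When a bound is stated for all vectors or all polynomials, the random factor is common to all of them. We restrict without comment to events whose probability tends to one. Assumptions 1 and 2(a) hold throughout.

Let $Z_k$ have rows $Y_k(x_i)^\top/\sqrt n$, and let $D_k=\mu_kI$. Then $\mathbf K=\sum_kZ_kD_kZ_k^\top$, and the degree-$k$ coefficient vector of $f_\alpha$ is $D_kZ_k^\top\alpha$. Subscripts such as $\le k$ and $>k$ collect the corresponding degrees.

Let $\boldsymbol\epsilon$ and $\mathbf f_{>k}$ be the sample vectors of the noise and of $\sum_{j>k}\theta_j^\top Y_j$, divided by $\sqrt n$. For $k\le\lfloor\gamma\rfloor$ and any orthogonal projector $Q$ depending only on the design, Markov's inequality gives
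$$\|\mathbf y\|\lesssim1,\qquad\|\mathbf f_{>k}\|^2\lesssim d^{-s(k+1)},\qquad\|Q\boldsymbol\epsilon\|^2\lesssim\operatorname{rank}(Q)/n.\tag{3}$$
The cited inequalities (I1)–(I3) are stated in Appendix D.

### A.1 Block estimates

**Lemma A.1.** *For $0\le k\le p$,*
$$\|Z_{\le k}^\top Z_{\le k}-I\|\lesssim\delta_k\sqrt L\ll1,\qquad\|\mathbf K_{>k}\|\ll d^{-k},\qquad\|\mathbf K_{>k}^{1/2}Z_{\le k}\|^2\lesssim L/n.$$

*Proof.* Let $\xi(x)=\big(Y_{\le k}(x),\,d^{k/2}(D_j^{1/2}Y_j(x))_{j>k}\big)$. Then $\|\xi(x)\|^2\le Cd^kK(x,x)=O(d^k)$. The second moment of $\xi$ is block diagonal. Its first block is $I$ and its second block has norm $O(1/d)$.

By (I1), the sample second moment differs from it by $\lesssim\delta_k\sqrt L$ in operator norm. The first diagonal block of the sample second moment is $Z_{\le k}^\top Z_{\le k}$. The second has norm $d^k\|\mathbf K_{>k}\|$. The off-diagonal block has norm $d^{k/2}\|\mathbf K_{>k}^{1/2}Z_{\le k}\|$. The three claims follow. ∎

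Let $\Pi_{\le k}$ project onto the top $N_0+\dots+N_k$ eigenvectors of $\mathbf K$, and let $P_{\le k}$ project onto the range of $Z_{\le k}$. Set $\Pi_k=\Pi_{\le k}-\Pi_{\le k-1}$, $\Pi=\Pi_{\le p}$ and $P=P_{\le p}$.

**Lemma A.2.** *For $0\le k\le p$, the eigenvalues of $\mathbf K$ on the range of $\Pi_k$ are $1+o_{\mathbb P}(1)$ times the diagonal entries of $D_k$. With $Q=I-\Pi_{\le k}$,*
$$\|\mathbf KQ\|\le\|\mathbf K_{>k}\|,\qquad\|QZ_{\le k}D_{\le k}\|^2\lesssim\|\mathbf K_{>k}\|L/n,\qquad\|\Pi_{\le k}-P_{\le k}\|^2\ll d^k/n.$$

*Proof.* Write $Z=Z_{\le k}$ and $D=D_{\le k}$. The nonzero eigenvalues of $ZDZ^\top$ are those of $D^{1/2}Z^\top ZD^{1/2}$. Lemma A.1 and Weyl's inequality then give the eigenvalue claim and the first bound.

Since $Q$ commutes with $\mathbf K$,
$$QZD(Z^\top Z)=(\mathbf KQ)(QZ)-Q\mathbf K_{>k}Z.$$
Hence
$$\|QZD\|\le2\|\mathbf K_{>k}\|\,\|D^{-1}\|\,\|QZD\|+2\|\mathbf K_{>k}\|^{1/2}\|\mathbf K_{>k}^{1/2}Z\|.$$
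As $\|\mathbf K_{>k}\|\|D^{-1}\|\ll1$, the second bound follows. It implies $\|QZ\|^2\lesssim d^{2k}\|\mathbf K_{>k}\|L/n\ll d^k/n$. Finally, the two projectors have equal rank, so $\|\Pi_{\le k}-P_{\le k}\|=\|QP_{\le k}\|\lesssim\|QZ\|$. ∎

### A.2 The spectral measure inside a cluster

For a polynomial $g$, write $|g|=\max_{[-1,1]}|g(u)|$.

**Lemma A.3.** *Fix $m$ and $1\le k\le p$, and let $A_k=\Pi_k(\mathbf K-\mu_kI)/(\mu_k\delta_k)$. For all real polynomials $g$ of degree at most $m$,*
$$\|g(A_k)\Pi_k\mathbf y\|^2\lesssim d^{-ks}|g|^2.$$
*Under Assumption 2(b), the reverse inequality also holds, and $\|\Pi_0\mathbf y\|\gtrsim1$.*

*Proof.* For $0\le k\le p$, let $U=\Pi_kZ_k$. By Lemmas A.1 and A.2,
$$U-Z_k=(\Pi_{\le k}-P_{\le k})Z_k-(\Pi_{\le k-1}-P_{\le k-1})Z_k-P_{\le k-1}Z_k$$
has norm $\ll1$. Thus $\|U^\top U-I\|\ll1$, and $U$ maps onto the range of $\Pi_k$.

Decompose $\mathbf y=Z_{<k}\theta_{<k}+Z_k\theta_k+\mathbf f_{>k}+\boldsymbol\epsilon$. Lemma A.2, (3) and $k(s+1)<\gamma$ give
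$$\|\Pi_k\mathbf y-U\theta_k\|^2\lesssim d^k/n+d^{-s(k+1)}\ll d^{-ks}.\tag{4}$$
This proves the claim about $\Pi_0$.

Now let $k\ge1$ and $G=(Z_k^\top Z_k-I)/\delta_k$, so that $\|G\|\lesssim\sqrt L$. Expanding $\mathbf KZ_k$ gives
$$\mu_k\delta_k(A_kU-UG)=(\Pi_kZ_{<k}D_{<k})(Z_{<k}^\top Z_k)+\Pi_k\mathbf K_{>k}Z_k.$$
We have $\|\mathbf K_{>k-1}\|\le\mu_k\|Z_k\|^2+\|\mathbf K_{>k}\|\lesssim d^{-k}$. Lemma A.2 therefore gives $\|\Pi_kZ_{<k}D_{<k}\|\lesssim(d^{-k}L/n)^{1/2}$. Lemma A.1 gives $\|Z_{<k}^\top Z_k\|\ll1$ and $\|\mathbf K_{>k}Z_k\|\ll(d^{-k}/n)^{1/2}$. Since $\mu_k\delta_k\asymp(d^{-k}/n)^{1/2}$, we obtain
$$\|A_kU-UG\|\ll1.$$

It follows that $\|A_k\|\lesssim\sqrt L$ and, by telescoping, that $\|A_k^iU-UG^i\|\ll1$ for each fixed $i$. With (4) and Lemma D.1,
$$(\Pi_k\mathbf y)^\top A_k^i\,\Pi_k\mathbf y=\theta_k^\top G^i\theta_k+o_{\mathbb P}(d^{-ks})=M_i\|\theta_k\|^2+o_{\mathbb P}(d^{-ks}),$$
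where $M_i$ is the $i$-th moment of the standard semicircle law. The matrix $(M_{i+j})_{0\le i,j\le m}$ is positive definite, and all norms on polynomials of degree at most $m$ are equivalent. Both inequalities follow. ∎

### A.3 The best residual polynomial

Define
$$e_m=\min\{\|\Pi\psi(\mathbf K)\mathbf y\|^2:\deg\psi\le m,\ \psi(0)=1\},\qquad\psi_b(z)=\Big(1-\frac z{\hat\lambda}\Big)\prod_{k=1}^p\Big(1-\frac z{\mu_k}\Big)^{b_k}.$$

**Lemma A.4.** *For fixed $b$ and $m$, we have $\|\Pi\psi_b(\mathbf K)\mathbf y\|^2\lesssim d^{-\min_kE_k(b)}$, and hence $e_m\lesssim d^{-r_m}$. Under Assumption 2(b), also $e_m\gtrsim d^{-r_m}$.*

*Proof.* The polynomial $\psi_b$ vanishes at $\hat\lambda$. Consider its factors on the range of $\Pi_k$, for $k\ge1$. Those with roots $\hat\lambda$ or $\mu_j$, $j<k$, are bounded by one. Each factor with root $\mu_j$, $j>k$, is $O(d^{j-k})$. The remaining factors multiply to $(-\delta_kA_k)^{b_k}$. Lemma A.3 gives $\|\Pi_k\psi_b(\mathbf K)\mathbf y\|^2\lesssim d^{-E_k(b)}$. This proves the upper bounds, the case $m=0$ being (3).

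For the lower bound, write an admissible polynomial as $\psi(z)=\prod_i(1-z/z_i)$ with $z_i\in\mathbb C$. Set $t_0=\hat\lambda$ and $t_k=\mu_k$ for $1\le k\le p$. The discs $\{|z-t_k|\le t_k/2\}$ are disjoint. Let $b_k$ count the roots in disc $k$. A root outside disc $k$ satisfies
$$|1-t_k/z_i|\ge\frac{|z_i-t_k|}{|z_i-t_k|+t_k}\ge\frac13.$$
If $b_0=0$, then $\|\Pi_0\psi(\mathbf K)\mathbf y\|^2\gtrsim1\ge d^{-r_m}$.

Otherwise $b_1+\dots+b_p\le m-1$. Fix $k\ge1$ and let $g_i(u)=1-\mu_k(1+\delta_ku)/z_i$. Then
$$|g_i|\ge\max\{|1-\mu_k/z_i|,\ \mu_k\delta_k/|z_i|\}.$$
This is at least $2\delta_k/3$ for a root in disc $k$, at least $cd^{j-k}$ for a root in disc $j>k$, and at least $1/3$ for any other root. By compactness, $|\prod_ig_i|\ge c_m\prod_i|g_i|$ for at most $m$ complex linear factors. Lemma A.3 now gives $\|\Pi_k\psi(\mathbf K)\mathbf y\|^2\gtrsim d^{-E_k(b)}$. Take the maximum over $k$ and use $\min_kE_k(b)\le r_m$. ∎

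## B From residual polynomials to the excess risk

Let $a\asymp d^{-p}$ be the smallest eigenvalue of $\mathbf K$ on the range of $\Pi$, and let $h=\mathbf y^\top\mathbf K(I-\Pi)\mathbf y$. By Lemma A.2 and (3), $\|(I-\Pi)(\mathbf y-\boldsymbol\epsilon)\|^2\lesssim\omega$. Also $\mathbb E\,\boldsymbol\epsilon^\top\mathbf K\boldsymbol\epsilon=\sigma^2\kappa/n$. Therefore
$$h\lesssim d^{-p}\omega+1/n\lesssim d^{-p}\omega.\tag{5}$$

### B.1 A deterministic bound for conjugate gradient

CG minimizes the whole residual, most of which is noise. The next lemma shows that it nearly attains $e_m$ as long as $e_{m-1}$ is large compared with $h/a$.

**Lemma B.1.** *Let $m\ge1$ and $e_{m-1}>0$. The residual polynomial $\psi_m=1-zq_m$ of $\hat f_m$ satisfies*
$$e_m\le\|\Pi\psi_m(\mathbf K)\mathbf y\|^2\le e_m+\frac{h^2}{a^2e_{m-1}},\qquad\sup_{[0,a]}|q_m|\le\frac ma+\frac h{a^2e_{m-1}}.$$

*Proof.* Let $\nu$ be the spectral measure of $\mathbf K$ at $\mathbf y$. Let $\nu_+$ and $\nu_-$ be its restrictions to $[a,\infty)$ and $[0,a)$, so that $h=\int z\,d\nu_-$. Since $e_{m-1}>0$, the measure $\nu_+$ has at least $m$ atoms.

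Let $\psi^\circ$ attain $e_m$. Then $\int\psi^\circ zu\,d\nu_+=0$ whenever $\deg u<m$. Thus $\psi^\circ$ is a degree-$m$ orthogonal polynomial for $z\,d\nu_+$, and its roots lie in $[a,\infty)$. (If there are exactly $m$ atoms, they are its roots.) On $[0,a]$ it follows that
$$0\le\psi^\circ\le1,\qquad0\le(1-\psi^\circ)/z\le m/a.$$

The orthonormal polynomials $\pi_0,\dots,\pi_{m-1}$ of $\nu_+$ also have their roots in $[a,\infty)$. Hence, for $z\in[0,a]$,
$$\sum_{i<m}\pi_i(z)^2\le\sum_{i<m}\pi_i(0)^2=1/e_{m-1},$$
where the equality follows by solving the minimization defining $e_{m-1}$ in this basis. By Cauchy–Schwarz, every $u$ of degree less than $m$ satisfies
$$\sup_{[0,a]}u^2\le\frac1{e_{m-1}}\int u^2d\nu_+\le\frac1{a^2e_{m-1}}\int(zu)^2d\nu.\tag{6}$$

Write $\psi_m-\psi^\circ=zu$ and $W^2=\int(zu)^2d\nu$. Optimality of $\psi_m$ gives $\int\psi_mzu\,d\nu=0$. Therefore
$$W^2=-\int\psi^\circ zu\,d\nu_-\le h\sup_{[0,a]}|u|\le\frac{hW}{a\sqrt{e_{m-1}}}.$$
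The first claim follows from $\int\psi_m^2d\nu_+=e_m+\int(zu)^2d\nu_+$. The second follows from $q_m=(1-\psi^\circ)/z-u$ and (6). ∎

### B.2 Upper bound

Let $f^{\rm LS}$ be the least squares estimator on the span of $Y_{\le p}$.

**Lemma B.2.** *We have $\mathcal R(f^{\rm LS})\lesssim\omega$. Let $q$ be a possibly data-dependent polynomial and let $\psi=1-zq$. If $\sup_{[0,a]}|q|\lesssim d^pL^C$ for a constant $C\ge0$, and $\|\Pi\psi(\mathbf K)\mathbf y\|\lesssim1$, then*
$$\|f_{q(\mathbf K)\mathbf y}-f^{\rm LS}\|_{L^2}=(1+o_{\mathbb P}(1))\|\Pi\psi(\mathbf K)\mathbf y\|+o_{\mathbb P}(\sqrt\omega).$$

*Proof.* Write $Z=Z_{\le p}$. The coefficients of $f^{\rm LS}$ satisfy
$$\theta^{\rm LS}-\theta_{\le p}=(Z^\top Z)^{-1}Z^\top(\mathbf f_{>p}+\boldsymbol\epsilon).$$
The vector $Z^\top\mathbf f_{>p}$ is an average of independent centered vectors, so $\|Z^\top\mathbf f_{>p}\|^2\lesssim(d^p/n)\omega\ll\omega$. With (3),
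$$\mathcal R(f^{\rm LS})=\|P\boldsymbol\epsilon\|^2+\sum_{k>p}\|\theta_k\|^2+o_{\mathbb P}(\omega)\lesssim\omega.\tag{7}$$

Let $\alpha=q(\mathbf K)\mathbf y$ and $v=\mathbf y-\mathbf K\alpha$. The hypotheses give $\|v\|\lesssim L^C$ and $\|\Pi\alpha\|\le\|\Pi(\mathbf y-v)\|/a\lesssim d^p$. By Lemmas A.1 and A.2,
$$\|\mathbf K_{>p}^{1/2}\Pi\|\le\|\mathbf K_{>p}^{1/2}P\|+\|\mathbf K_{>p}\|^{1/2}\|\Pi-P\|\lesssim\sqrt{L/n}.$$
Split $\alpha=\Pi\alpha+(I-\Pi)\alpha$, and use $\mathbf K_{>p}\preceq\mathbf K$ on the second part. By (5),
$$H:=\alpha^\top\mathbf K_{>p}\alpha\lesssim Ld^{2p}/n+L^{2C}d^{2p}h\lesssim L^{2C+1}d^p\omega.$$
The part of $f_\alpha$ of degree above $p$ therefore has squared $L^2$ norm $\lesssim d^{-p-1}H\ll\omega$.

Its low-degree coefficient vector $\hat\theta$ satisfies $Z\hat\theta=\mathbf K\alpha-\mathbf K_{>p}\alpha$. Since $Z\theta^{\rm LS}=P\mathbf y$,
$$Z(\theta^{\rm LS}-\hat\theta)=\Pi v+(P-\Pi)v+P\mathbf K_{>p}\alpha.$$
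Here $\|(P-\Pi)v\|^2\ll\omega$ and $\|P\mathbf K_{>p}\alpha\|^2\lesssim LH/n\ll\omega$. The claim follows from $\|Z^\top Z-I\|\ll1$. ∎

### B.3 Lower bound

**Lemma B.3.** *Let $j=\lfloor\gamma\rfloor+1$. For all $\alpha\in\mathbb R^n$,*
$$\|\Pi(\mathbf y-\mathbf K\alpha)\|^2\lesssim L^{j+1}\big(\mathcal R(f_\alpha)+\omega\big).$$

*Proof.* Let $\hat\theta_k=\mu_kZ_k^\top\alpha$, and note that $j\ge p+1$. In the notation of Lemma D.2,
$$\mu_jZ_jZ_j^\top=(\mu_jN_jI+\Delta_j-\Delta_{j+1})/n\succeq(c/n)I.$$
Hence $\|\alpha\|^2\lesssim nd^j\|\hat\theta_j\|^2\lesssim nd^j(\mathcal R(f_\alpha)+\omega)$. Applying Lemma D.2 again,
$$\|\Delta_j\alpha/n\|^2\lesssim L^{j+1}(\mathcal R(f_\alpha)+\omega).$$

Now apply $\Pi$ to the identity
$$\mathbf y-\mathbf K\alpha=Z_{<j}(\theta_{<j}-\hat\theta_{<j})+\mathbf f_{\ge j}+\boldsymbol\epsilon-\Delta_j\alpha/n-\kappa_j\alpha/n.$$
By (I2), $\|Z_{<j}\|^2\lesssim1+Ld^{j-1}/n\lesssim L$. By (3), $\|\mathbf f_{\ge j}\|^2+\|\Pi\boldsymbol\epsilon\|^2\lesssim\omega$. For the last term,
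$$\frac{\kappa_j}n\|\Pi\alpha\|\le\frac\kappa{na}\big(\|\mathbf y\|+\|\Pi(\mathbf y-\mathbf K\alpha)\|\big).$$
Since $\kappa/(na)\lesssim\omega\ll1$, the first summand is $\lesssim\omega$ and the second can be absorbed into the left side. ∎

## C Final proofs

**Proof of Theorem 3.1.** For (i), let $m$ be the smaller of $m_\star$ and the first index with $e_m\le\omega$. Lemma A.4 gives $e_m\lesssim\omega$. If $m\ge1$, then $e_{m-1}>\omega$, so Lemma B.1 and (5) yield
$$\|\Pi\psi_m(\mathbf K)\mathbf y\|^2\lesssim\omega,\qquad\sup_{[0,a]}|q_m|\lesssim d^p.$$
Both bounds also hold if $m=0$, where $q_0=0$. Lemma B.2 proves (i).

Under Assumption 2(b), $\mathcal R(\hat f_0)\asymp1$. For $1\le m\le m_\star$, Lemma A.4 gives $\omega\ll d^{-r_{m-1}}\lesssim e_{m-1}$. Lemmas B.1 and B.2 then show that
$$\|\hat f_m-f^{\rm LS}\|_{L^2}=(1+o_{\mathbb P}(1))\sqrt{e_m}+o_{\mathbb P}(\sqrt\omega).$$
If $m<m_\star$, then $e_m=\Theta_{\mathbb P}(d^{-r_m})$ and $\omega\ll e_m$. If $m=m_\star$, then $e_m\lesssim\omega$. Together with (7), this proves (ii).

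In case (iii), $e_{m_\star}\ll\omega$, so $\mathcal R(\hat f_{m_\star})=\mathcal R(f^{\rm LS})+o_{\mathbb P}(\omega)$. In (7), $n\|P\boldsymbol\epsilon\|^2/\sigma^2$ is chi-squared with $(1+o(1))N_p\to\infty$ degrees of freedom. This proves (iii). ∎

**Proof of Theorem 3.2.** For $\alpha=q(\mathbf K)\mathbf y$ with $\deg q<m$, Lemmas A.4 and B.3 give, uniformly in $q$,
$$d^{-r_m}\lesssim e_m\lesssim L^{\lfloor\gamma\rfloor+2}(\mathcal R(f_\alpha)+\omega).$$
The term containing $\omega$ is negligible because $r_m<r_\star$. ∎

**Proof of Theorem 4.1.** The residual polynomial is $\psi_{b^\star}$. Its roots are at least $a/2$, so each linear factor lies in $[-1,1]$ on $[0,a]$. Telescoping gives $\sup_{[0,a]}|q|\le2m_\star/a$. Apply Lemmas A.4 and B.2. ∎

**Proof of Theorem 4.2.** Markov's inequality for polynomials gives $|\psi'|\le2C_0c^2d^p/\hat\lambda$ on $[0,\hat\lambda]$. For small $c$, it follows that $\psi\ge1/2$ on $[0,2\mu_p]$. Lemma A.3 with $g=1$ then gives $\|\Pi_p\psi(\mathbf K)\mathbf y\|^2\gtrsim d^{-ps}$. Apply Lemma B.3 and $\omega\ll d^{-ps}$. ∎

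**Proof of Proposition 4.3.** Let $c_k=2/(\gamma-k)$, and define $u_k=1+c_k\sum_{j>k}(j-k)u_j$ for $k=p,\dots,1$. We have $b_p^\star=1$, and $s\le r_\star-ks\le\gamma-k$ for $k<p$. Backward induction gives
$$(s/\gamma)u_k\le b_k^\star\le2u_k.$$
For $0\le k\le p$, put
$$V_k=\tfrac12+\sum_{j>k}u_j,\qquad W_k=\tfrac{\gamma-k}2+\sum_{j>k}(j-k)u_j,\qquad S_k=W_k+V_k/\sqrt{c_k}.$$
Then $V_{k-1}=V_k+c_kW_k$ and $W_{k-1}=W_k+V_{k-1}$. Consequently,
$$W_{k-1}+V_{k-1}/\sqrt{c_k}=(1+\sqrt{c_k})S_k+c_kW_k.$$
Since $\gamma-p>\gamma s/(s+1)$, we have $c_k=O(1/\gamma)$ and $c_k/c_{k-1}=1+O(1/\gamma)$. Thus $\ln(S_{k-1}/S_k)=\sqrt{c_k}+O(1/\gamma)$. Also $S_p\asymp\gamma$ and $V_0\le S_0\le C\gamma V_0$. Therefore
$$\ln m_\star=\sum_{k=1}^p\sqrt{c_k}+O(\ln\gamma)=2\sqrt2\big(\sqrt\gamma-\sqrt{\gamma-p}\big)+O(\ln\gamma).$$
Substitute $p=\gamma/(s+1)+O(1)$. ∎

**Proof of Proposition 4.4.** The covariance operator on $\mathcal H$ lies between two constant multiples of the one for the uniform design. Their ordered eigenvalues are therefore comparable. Group the new eigenfunctions into blocks $Y_k$ of sizes $N_k$. For $k\le p$, the diagonal eigenvalue matrices $D_k$ have entries $\asymp d^{-k}$. All remaining eigenvalues are $O(d^{-p-1})$. Moreover, $\|Y_{\le k}(x)\|^2\le Cd^kK(x,x)$.

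The proofs of Lemmas A.1, A.2, B.1 and B.2 and of (5) use only these properties and the source condition. They therefore remain valid.

By Lemma A.2, cluster $k$ lies in $[t_k/C_1,t_k]$ for some $t_k\asymp d^{-k}$ and a constant $C_1$. In the manner of Kelner et al. (2022), take
$$\psi(z)=\Big(1-\frac z{\hat\lambda}\Big)\prod_{k=1}^p\Big(1-\frac z{t_k}\Big)^{b_k},\qquad b_k=\Big\lceil C_2L\Big(1+\sum_{j>k}b_j\Big)\Big\rceil.$$
Its degree is $O(L^p)$. On cluster $k\ge1$,
$$|\psi|\le e^{-b_k/C_1}(Cd^p)^{\sum_{j>k}b_j}\le\omega$$
if $C_2$ is large enough. Hence the first $m$ with $e_m\le\omega$ is $O(L^p)$. Argue as in Theorem 3.1(i), now with $\sup_{[0,a]}|q_m|\lesssim d^pL^p$. ∎

## D Auxiliary lemmas

We use three published inequalities.

- **(I1)** (Minsker, 2017.) Let $\xi$ take values in a separable Hilbert space, with $\|\xi\|^2\le B$ and $\|\mathbb E\,\xi\otimes\xi\|=1$. Put $t=\ln(2B/\eta)$. With probability at least $1-\eta$, the sample second moment of $n$ independent copies is within $C(\sqrt{Bt/n}+Bt/n)$ of its mean in operator norm.
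- **(I2)** (Tropp, 2016.) For independent random vectors $w_i\in\mathbb R^D$,
$$\mathbb E\Big\|\sum_iw_iw_i^\top\Big\|\le C\Big(\Big\|\sum_i\mathbb Ew_iw_i^\top\Big\|+\ln(2D)\,\mathbb E\max_i\|w_i\|^2\Big).$$
- **(I3)** (Beckner, 1992.) A spherical harmonic $g$ of degree $k$ satisfies $\|g\|_{L^t}\le(t-1)^{k/2}\|g\|_{L^2}$ for $t\ge2$.

The next lemma is a directional analogue of the semicircle law of Bai and Yin (1988). Its proof uses the non-backtracking method; see Sodin (2007).

**Lemma D.1.** *Let $1\le k<\gamma$ and $G=(Z_k^\top Z_k-I)/\delta_k$. For each fixed $i$, the quantity $\theta^\top G^i\theta$ converges in probability to the semicircle moment $M_i$, uniformly over deterministic unit vectors $\theta$.*

*Proof.* Write $N=N_k$, $\xi_i=Y_k(x_i)$ and $X_i=(\xi_i\xi_i^\top-I)/\sqrt{nN}$. Then $G=\sum_iX_i$ and $\mathbb EX_i=0$. Since $\|\xi_i\|^2=N$,
$$X_i^2=\beta X_i+\frac{N-1}{nN}I,\qquad\beta=\frac{N-2}{\sqrt{nN}}\to0.$$
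Let $B_0=I$. Let $B_r$ be the sum of $X_{i_1}\cdots X_{i_r}$ over all words in which adjacent indices differ. Then $B_1=G$, and
$$GB_r=B_{r+1}+\beta B_r+\tau_rB_{r-1}\quad(r\ge1),$$
where $\tau_1=1-1/N$ and $\tau_r=(1-1/N)(1-1/n)$ for $r\ge2$.

This recurrence converges to that of the orthonormal polynomials of the semicircle law. Hence $G^i$ is a linear combination of $B_0,\dots,B_i$ with convergent deterministic coefficients, and the coefficient of $B_0$ tends to $M_i$. It suffices to prove that $\mathbb E(\theta^\top B_r\theta)^2=O(1/N)$ for $r\ge1$.

Fix a word of $B_r$ and expand $\theta^\top\prod_l(\xi_{i_l}\xi_{i_l}^\top-I)\theta$. A term retaining $q\ge1$ rank-one factors is a product of two factors of the form $\theta^\top\xi$ and $q-1$ inner products between the $\xi$'s. By (I3), each fixed $L^t$ norm of $\theta^\top\xi$ is $O(1)$. By (I3) and conditioning, each fixed $L^t$ norm of an inner product with distinct indices is $O(\sqrt N)$.

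An inner product with equal indices equals $N$. It requires an omitted factor between the two retained ones, so there are at most $r-q$ of these. By Hölder's inequality, the term has $L^2$ norm
$$O\big(N^{(q-1)/2+(r-q)/2}\big)=O(N^{(r-1)/2}).$$
The term with $q=0$ obeys the same bound. Thus
$$\mathbb E(\theta^\top X_{i_1}\cdots X_{i_r}\theta)^2=O(n^{-r}/N).$$

In $\mathbb E(\theta^\top B_r\theta)^2$, a pair of words contributes zero if some index occurs exactly once in the pair. The remaining pairs contain at most $r$ distinct indices, so there are $O(n^r)$ of them. Cauchy–Schwarz completes the proof. ∎

The last lemma is a quantitative form of the diagonal approximation of Ghorbani et al. (2021). It uses decoupling for Gram matrices (Vershynin, 2012); see also Kaushik et al. (2025).

**Lemma D.2.** *Let $l\in\{\lfloor\gamma\rfloor+1,\lfloor\gamma\rfloor+2\}$ and $\kappa_l=\sum_{k\ge l}\mu_kN_k$. Then $\Delta_l=n\mathbf K_{\ge l}-\kappa_lI$ satisfies $\mathbb E\|\Delta_l\|^2=O(L^{l+1}n/d^l)$.*

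*Proof.* The matrix $\Delta_l$ has zero diagonal and off-diagonal entries $\Phi_{\ge l}(\langle x_i,x_j\rangle)$. Here $\Phi_{\ge l}$ is $\Phi$ minus its projection onto polynomials of degree less than $l$, in $L^2$ of the law of $t=\langle x_1,x_2\rangle$. Thus $\Phi_{\ge l}=F-F_0$, where $F(t)=\sum_{j\ge l}a_jt^j$ and $F_0$ is the projection of $F$.

The variable $u=\sqrt d\,t$ is sub-Gaussian uniformly in $d$, and its moments converge to Gaussian moments. Since $|F(t)|\le\kappa|t|^l$, we get $\|F_0\|_{L^2}\le\|F\|_{L^2}=O(d^{-l/2})$. The coefficients of $F_0$ as a polynomial in $u$ are therefore $O(d^{-l/2})$. Hence $|\Phi_{\ge l}(t)|\le Cd^{-l/2}(1+|u|)^l$, and
$$\mathbb E\max_{i,j}(\Delta_l)_{ij}^2=O\big((L/d)^l\big).$$

Let $J$ be a uniformly random subset of $\{1,\dots,n\}$. Each off-diagonal entry lies in the block $J\times J^c$ with probability $1/4$. Jensen's inequality gives
$$\mathbb E\|\Delta_l\|^2\le16\,\mathbb E\|(\Delta_l)_{J,J^c}\|^2.$$
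Condition on $J$ and on the points outside $J$. The rows of this block are then independent. Their common second moment has entries $\sum_{k\ge l}\mu_k^2Y_k(x_i)^\top Y_k(x_j)$ for $i,j\in J^c$. It is therefore dominated by $Cd^{-l}(\kappa_lI+\Delta_l)_{J^c,J^c}$. Applying (I2) and taking expectations,
$$\mathbb E\|\Delta_l\|^2\le Cnd^{-l}\big(\kappa+\mathbb E\|\Delta_l\|\big)+CLn(L/d)^l.$$
Since $\mathbb E\|\Delta_l\|\le1+\mathbb E\|\Delta_l\|^2<\infty$ and $nd^{-l}\to0$, the claim follows. ∎
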